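# Continuous Approximations Can Be Less Tractable than Cardinality Minimization: Sharp Thresholds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare a cardinality minimization problem, which penalizes the number of violated convex soft constraints, with its capped difference-of-convex approximation. The number $n$ of variables is fixed and the number $m$ of soft constraints grows. By Helly's theorem, the discrete problem has $O(m^n)$ strict local minimizers and is solved by as many convex subproblems. We show that, for general convex soft constraints, the approximation can be exponentially harder, and we find the dimensions at which this begins. In the plane it can have $2^m$ strict local minimizers, and its global minimization requires $\Omega(2^m)$ convex subproblems. A directional stationary solution can be located within distance $\delta$ by $O(m\log(1/\delta))$ subproblems in the unit square. In the unit cube of $\mathbb R^3$, deterministic methods need $\Omega(2^{m/2})$ subproblems for $\delta=2^{-m/2}/3$. For succinctly described polyhedral data the two hard tasks are NP-hard and PLS-hard, respectively, while the discrete problem remains polynomial. Finally, for normalized Lipschitz data and $n\ge2$, objective accuracy $\delta$ is attainable with $\mathrm{poly}(m)\,\delta^{-(n-1)/2}$ subproblems, and this exponent is optimal.

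## 1 Introduction

We consider the threshold-based cardinality minimization problem (CMP)

$$\min_{x\in\mathcal X}\ P(x)=f_0(x)+\lambda\,\#\{i\in[m]: f_i(x)>\tau_i\}.\tag{1}$$

The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, the functions $f_0,\dots,f_m$ are convex and continuous on $\mathcal X$, and $\lambda>0$. Ahn, Gangammanavar and Troxell [1] replace (1) by the difference-of-convex (DC) program

$$\min_{x\in\mathcal X}\ F(x)=f_0(x)+\lambda\sum_{i=1}^m\min\Big\{1,\frac{(f_i(x)-\tau_i)_+}{\varepsilon}\Big\},\qquad\varepsilon>0,\tag{2}$$

which they call Direct-DC. Their other approximation, MPCC-DC, charges $\lambda(1-\xi_i)+\gamma\min\{\eta_i,\xi_i\}$, where $\gamma>\lambda$, $\xi_i\in[0,1]$ and $\eta_i\ge(f_i(x)-\tau_i)_+$. Minimizing over $\xi_i$ and $\eta_i$ gives (2) with $\varepsilon=\lambda/\gamma$. Our results on global minimization therefore cover both approximations.

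Problem (2) minimizes a sum of clipped convex functions. Liu and Jiang [11] and Barratt, Angeris and Boyd [3] prove such problems NP-hard, by reductions in which the dimension grows with the input. The general exact method in [3] solves $2^m$ convex programs. In [11] there is a polynomial algorithm on the line, and one in the plane when the clipping boundaries cross a bounded number of times. Local optimality for such sums is studied in [16], and algorithms that converge to directional stationary (d-stationary) points of DC programs are given in [6, 10, 15]. We know of no earlier lower bound for (2) in fixed dimension.

### 1.1 Motivating question

The reason for passing from (1) to (2) is tractability. However, (1) has a structure that the passage may destroy. Its candidate solutions minimize one fixed function over intersections of convex sets. By Helly's theorem, $n$ constraints determine each candidate, however complicated the sets are [2, 13]. We ask: *does the continuous approximation inherit this tractability, or can it be harder than the problem it approximates?*

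We measure effort in the unit used by the DC algorithm, the convex subproblem.

**Definition 1.1.** An algorithm knows $\mathcal X,f_1,\dots,f_m,\tau,\lambda,\varepsilon$ and may compute freely with them. It accesses $f_0$ through *calls*. In a call, it chooses a proper lower semicontinuous convex function $\varphi:\mathcal X\to\mathbb R\cup\{+\infty\}$. It receives the lexicographically smallest minimizer of $f_0+\varphi$ and the value of $f_0$ there.

Evaluations of $f_0$, proximal steps and the DC iterations of [1] are all calls. Our lower bounds remain valid if a call also reveals the subdifferential of $f_0$ at the returned point.

### 1.2 Contribution

We make three contributions.

1. *A universality theorem.* With one extra variable and $d\log_2N$ soft constraints, (2) reproduces every bounded Lipschitz function on $[0,N]^d$ that is convex on each unit cell, up to scaling (Theorem 2.3). A call reveals only a bounded number of cells.

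2. *The threshold dimensions.* Global minimization of (2) becomes exponentially hard at $n=2$. Locating a d-stationary solution, whose efficient computation is left open in [1, Remark 2.1], becomes exponentially hard at $n=3$. Neither happens to (1) in any fixed dimension. Theorem 3.6 gives the same thresholds in the Turing model.

3. *The exact cost of accuracy.* For normalized Lipschitz data and $n\geq2$, the least $\alpha$ for which $\mathrm{poly}(m)\,\delta^{-\alpha}$ calls solve (2) to accuracy $\delta$ is $(n-1)/2$ (Theorem 3.3).

| Worst case, $\mathcal X\subseteq[0,1]^n$ | (1), fixed $n$ | (2), $n=1$ | (2), $n=2$ | (2), $n\ge3$ |
|---|---|---|---|---|
| Strict local minimizers | $O(m^n)$ | $\le2m+1$ | $2^m$ | $2^m$ |
| Calls for a global minimizer | $O(m^n)$ | $\le2m+1$ | $\Theta(2^m)$ | $\Theta(2^m)$ |
| Calls to locate a local minimizer within distance $\delta$ | $1$ | $\le2m+1$ | $O(m\log\frac1\delta)$ | $\Omega(2^{m/2})$ |

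Table 1: Summary. The last entry is for deterministic algorithms and $\delta=2^{-m/2}/3$.

The lower bounds hold for every prescribed $\lambda,\varepsilon$ and $\tau$, but the instances depend on these parameters. Their soft constraints are polyhedral with many pieces. This is essential, because polynomials of bounded degree have only polynomially many sign patterns in fixed dimension.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $s_+=\max\{s,0\}$ and $\beta_r=\sum_{j\le r}\binom mj$. Soft constraint $i$ is *marginal* at $x$ if $\tau_i<f_i(x)<\tau_i+\varepsilon$. Put

$$C_i=\{x\in\mathcal X:f_i(x)\le\tau_i+\varepsilon\},\qquad F_S=f_0+\frac\lambda\varepsilon\sum_{i\in S}(f_i-\tau_i)_++\lambda(m-|S|).$$

Each $F_S$ is convex, and

$$F(x)=\min_{S\subseteq[m]}F_S(x),\quad\text{with the minimum attained at } S=\{i:x\in C_i\}.\tag{3}$$

A point $\bar x$ is *d-stationary* if $F'(\bar x;x-\bar x)\ge0$ for all $x\in\mathcal X$. An instance is *normalized* if $\mathcal X\subseteq[0,1]^n$ and the functions $f_0/\lambda$ and $f_i/\varepsilon$ are 1-Lipschitz. The *kink* of a piecewise affine function of one variable is its right slope minus its left slope.

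### 1.4 Organization

Section 2 bounds the numbers of local minimizers and constructs the universal family. Section 3 derives the complexity results, and Section 4 concludes.

## 2 Local Minimizers of the Two Problems

### 2.1 Upper bounds

We begin with a standard property of minima of convex functions.

**Lemma 2.1.** *For (2), the following are equivalent: $\bar x$ is d-stationary; $\bar x$ is a local minimizer; $\bar x$ minimizes every $F_S$ with $F_S(\bar x)=F(\bar x)$.*

*Proof.* Near $\bar x$, only these sets $S$ matter in (3). Hence each directional derivative of $F$ is the smallest of those of the corresponding $F_S$. For a convex function, stationarity, local minimality and global minimality coincide. □

In the next result, (a) is the classical basis argument [2, 13], and (c) is the algorithm of [11]. Part (b) shows that any exponential growth must come from marginal constraints.

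**Proposition 2.2.**

*(a) Problem (1) has at most $\beta_n$ strict local minimizers. A global minimizer is found with $\beta_n$ calls, and a local minimizer with one call.*

*(b) Problem (2) has at most $\beta_r\beta_n$ strict local minimizers with at most $r$ marginal constraints. It has at most $2^m$ strict local minimizers in all, and $2^m$ calls solve it.*

*(c) On a segment in $\mathcal X$, the function $F$ has at most $2m+1$ strict local minimizers and is minimized with $2m+1$ calls.*

*Proof.* Let $\mathcal X_I=\{x\in\mathcal X:f_i(x)\le\tau_i\ \forall i\in I\}$. For continuous convex $g$ and nonempty $\mathcal X_I$, let $x(g,I)$ be the lexicographically smallest minimizer of $g$ on $\mathcal X_I$.

Consider the set $D$ of $x\in\mathcal X$ for which $(g(x),x)$ lexicographically precedes the corresponding pair for $x(g,I)$. This set is convex and misses $\mathcal X_I$. Apply Helly's theorem to $D$ and the sets $\mathcal X_{\{i\}}$, $i\in I$. It gives $B\subseteq I$ with $|B|\le n$ and $D\cap\mathcal X_B=\emptyset$. Thus $x(g,I)=x(g,B)$.

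(a) Let $I$ be the set of constraints satisfied at $\bar x$. If $\bar x$ minimizes $P$, so does $x(f_0,I)$. If $\bar x$ is a strict local minimizer, it equals $x(f_0,I)$, because the number of violations is constant on $\mathcal X_I$ near $\bar x$. So the points $x(f_0,B)$ with $|B|\le n$ suffice. Any minimizer of $f_0$ is a local minimizer of $P$, since violated constraints remain violated nearby.

(b) Let $\bar x$ be a strict local minimizer with satisfied set $I$ and marginal set $J$. Put $g=f_0+(\lambda/\varepsilon)\sum_{i\in J}f_i$. On $\mathcal X_I$ near $\bar x$ we have $F\le g+\text{const}$, with equality at $\bar x$. Hence $\bar x=x(g,I)$, which is determined by $J$ and a set $B$ of size at most $n$. Similarly, $\bar x$ is the only minimizer of some $F_S$. By (3), minimizing all the $F_S$ solves (2).

(c) Each $C_i$ meets the segment in an interval. The endpoints cut the segment into at most $2m+1$ closed pieces, and on each piece $F$ equals a single $F_S$. □

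### 2.2 A universal family of approximations

Fix integers $d,k\ge1$ and $b\ge2$, and set

$$n=d+1,\quad N=b^k,\quad m=dk(b-1),\quad K=m+1,\quad M=8ndK(4dk)^kN^2.\tag{4}$$

The *cells* of $T=[0,N]^d$ are its unit lattice cubes. We write points of $[0,1]^n$ as $x=(t/N,x_n)$ with $t\in T$.

**Definition 2.1.** A *landscape* is a function $H:T\to[0,1]$ that is convex on each cell and 1-Lipschitz for the $\ell_1$-norm.

**Theorem 2.3.** *Let $\lambda,\varepsilon>0$ and $\tau\in\mathbb R^m$. There are piecewise affine convex functions $\bar f_0,f_1,\dots,f_m$ on $\mathcal X=[0,1]^n$ and a continuous function $\bar y:T\to[0,1]$ such that the following hold for every landscape $H$.*

*(a) The function $f_0=\bar f_0+(\lambda/M)H(t)$ is convex, and the resulting instance is normalized.*

*(b) For every $t\in T$,*
$$\min_{x_n}F(t/N,x_n)=\lambda m+(\lambda/M)H(t).$$
*The (strict) local minimizers of $F$ are exactly the points $(t/N,\bar y(t))$ for which $t$ is a (strict) local minimizer of $H$.*

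*(c) Each call $\varphi$ determines, independently of $H$, a block of cells whose vertices take at most six values in each coordinate. The answer to the call, and $f_0$ near the returned point, depend only on the restriction of $H$ to this block.*

The construction uses triangle waves whose signs run through a reflected Gray code. Such waves are familiar from logarithmic formulations [17] and sawtooth approximations [18], and it is classical that $m$ planar convex sets can realize all $2^m$ membership patterns [8]. The additional difficulty is that the objective must be convex while making *every* pattern competitive. We achieve this by letting each clipped wave pay for the curvature needed to convexify the faster waves.

*Proof.* **Step 1: functions of one variable.** For $0\le\ell<k$ and $s\in[0,N]$, let

$$a_\ell=6(4K)^\ell,\qquad\Delta_\ell(s)=\operatorname{dist}(s,2b^{\ell+1}\mathbb Z).$$

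The kink of $\Delta_\ell$ is $2$ at even multiples of $b^{\ell+1}$ and $-2$ at odd multiples. Let $O_\ell$ be the set of odd multiples of $b^{\ell+1}$ in $(0,N)$, and define

$$\psi(s)=\sum_{\ell}2a_\ell\sum_{p\in O_\ell}(s-p)_+,\qquad v(s)=\sum_\ell\sum_{c=1}^{b-1}a_\ell\min\{\Delta_\ell(s)-cb^\ell,0\},\qquad u=-K\psi-v.$$

The function $\psi$ and all the functions $\psi+a_\ell\Delta_\ell$ are convex. All breakpoints are integers. We claim that

$$\text{the kink of }u\text{ is at least }2\text{ at every integer }p\in(0,N).\tag{5}$$

Let $b^e$ be the largest power of $b$ dividing $p$, so that $e<k$. We compute the contribution of each level $\ell$ to the kink of $K\psi+v$ at $p$.

- If $\ell>e$, there is no contribution, since the breakpoints of level $\ell$ are multiples of $b^\ell$.
- If $\ell=e$, then $\Delta_e$ is affine near $p$ with slope $\pm1$, and $\Delta_e(p)=cb^e$ for exactly one $c\in[b-1]$. The contribution is $-a_e$.
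- If $\ell<e$, then $p$ is a multiple of $b^{\ell+1}$. For an even multiple, only $v$ contributes, and it contributes $2(b-1)a_\ell\le2Ka_\ell$. For an odd multiple, only $K\psi$ contributes, and it contributes $2Ka_\ell$.

The kink of $u$ is therefore at least

$$a_e-2K\sum_{\ell<e}a_\ell\ \ge\ a_e\Big(1-\frac{2K}{4K-1}\Big)\ \ge\ \frac{a_e}3\ \ge\ 2.$$

**Step 2: convexity.** Put $\Psi(t)=\sum_j\psi(t_j)$ and $U(t)=\sum_ju(t_j)$. We show that $U+H$ is convex. Along a segment it is continuous and convex on each of finitely many pieces. So it suffices to check that its slope does not drop at any interior point $t$ of the segment.

Let $w$ be the direction of the segment and $J=\{j:t_j\in\mathbb Z,\ w_j\ne0\}$. Then $0<t_j<N$ for $j\in J$. Let $w^0$ be $w$ with the coordinates in $J$ set to zero. For small $s>0$, the points $t\pm sw^0$ lie in one cell. Convexity on that cell and the Lipschitz bound give

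$$H(t+sw)+H(t-sw)-2H(t)\ge-2s\sum_{j\in J}|w_j|.$$

By (5), the same second difference of $U$ is at least $2s\sum_{j\in J}|w_j|$. The sum is nonnegative, as required.

**Step 3: the instance.** Index the soft constraints by the triples $i=(j,\ell,c)$, and define the convex functions

$$q_0(t,y)=K\max\{y,\,2\Psi(t)-y\}+U(t)+H(t),$$
$$q_i(t,y)=\Psi(t)+a_\ell\big(\Delta_\ell(t_j)-cb^\ell\big)-y.$$

Let $G=q_0+\sum_{i=1}^m\min\{q_i,0\}$. By the definition of $u$,

$$G(t,\Psi(t))=K\Psi(t)+U(t)+H(t)+\sum_jv(t_j)=H(t).\tag{6}$$

In the variable $y$, the sum of the clipped terms has slope in $[-m,0]$. The slope of $q_0$ is $-K$ below $\Psi(t)$ and $K=m+1$ above it. Hence $G(t,\cdot)$ strictly decreases up to $\Psi(t)$ and strictly increases afterwards. Since $\Psi$ is continuous, (6) shows that the (strict) local minimizers of $G$ are the points $(t,\Psi(t))$ over the (strict) local minimizers of $H$.

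It remains to rescale. Since $K\le dkb$,

$$\sum_\ell a_\ell b^{k-\ell}\le6N\sum_{\ell<k}(4dk)^\ell\le A:=2(4dk)^kN.$$

Thus $a_\ell$ and the absolute slopes of $\psi$ and $v$ are at most $A$. In particular $0\le\Psi\le Y:=dAN$.

Substitute $y=Yx_n$. In each coordinate of $x$, the functions $q_0,\dots,q_m$ have Lipschitz constant at most $4KY$. They are therefore $M$-Lipschitz, because $M=4nKY$. Also $|q_i|\le2Y<M$ for $i\ge1$. Set

$$f_0=\lambda q_0/M,\qquad f_i=\tau_i+\varepsilon(1+q_i/M),\qquad\bar y=\Psi/Y,$$

and let $\bar f_0$ be $f_0$ for $H=0$. Then $F=\lambda m+\lambda G/M$, which proves (a) and (b).

**Step 4: locality.** Fix a minimizer $x^0$ of $\bar f_0+\varphi$, with first coordinates $t^0/N$. Let $x$ minimize $f_0+\varphi$, and suppose that $r=\|t-t^0\|_\infty=|t_j-t_j^0|>1$. The function

$$\omega(s)=(M/\lambda)(\bar f_0+\varphi)\big(x^0+s(x-x^0)\big),\qquad s\in[0,1],$$

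is convex and minimal at $0$. It is the sum of $u(t^0_j+s(t_j-t_j^0))$ and a convex function.

The argument of $u$ crosses an integer in $(0,N)$ at some $s_0\in(0,1/r]$. By (5), the slope of $\omega$ is at least $2r$ beyond $s_0$. So $\omega(1)-\omega(0)\ge2(r-1)$. On the other hand, optimality of $x$ gives $\omega(1)-\omega(0)\le H(t^0)-H(t)\le1$. Hence $r\le3/2$.

All minimizers thus lie over the window $\|t-t^0\|_\infty\le3/2$. The cells meeting this window cover a neighborhood of it in $T$, and their vertices are within $\ell_\infty$-distance $5/2$ of $t^0$. This proves (c). □

**Corollary 2.4.** *For every $m\geq1$ there is a planar instance of (2) with exactly $2^m$ strict local minimizers. Its functions may be taken piecewise affine, or smooth and strongly convex.*

*Proof.* Take $d=1$, $b=2$, $k=m$ and $H(t)=\operatorname{dist}(t,\mathbb Z+\frac12)$.

For the second statement, choose disjoint closed balls around the minimizers such that $F$ is larger on each relative boundary than at the center. Approximate each function uniformly by a log-sum-exp of its pieces plus a small quadratic. For a close enough approximation, each ball still contains a local minimizer. These minimizers are strict by Lemma 2.1, and Proposition 2.2(b) allows no others. □

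A planar CMP has at most $1+m+\binom m2$ strict local minimizers. In the instances of Theorem 2.3, every soft constraint is violated throughout $\mathcal X$, so all of the nonconvexity comes from the approximation.

**Remark 2.1.** A curved surrogate is no remedy. Suppose the capped function is replaced by a function $\theta$ that is $C^2$ with $\theta''<0$ on a compact interval. On that interval take $f_1(x)=x$, $\tau_1=0$ and $f_0(x)=-\lambda\theta(x)+j^{-3}\cos jx$. For large $j$ the function $f_0$ is convex, and the number of strict local minimizers is unbounded although $n=m=1$.

**Remark 2.2.** Proposition 2.9 of [1] asserts that d-stationary solutions are global when $f_0$ is sufficiently strongly convex relative to the curvature of the $f_i$. We do not use it, and it needs a further hypothesis. Take $\mathcal X=[-2,2]$, $f_0=x^2/2$, $f_1=x$, $\tau_1=-5/4$ and $\lambda=\varepsilon=1$. Then $0$ is a local minimizer, but $F(0)=1>3/4=F(-1)$.

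## 3 Computational Complexity

Lower bounds pass to higher dimensions by fixing the additional variables at zero. They pass to larger $m$ by adding constraints that are never violated.

### 3.1 Global minimization

A *$\delta$-solution* is a point $x\in\mathcal X$ with $F(x)\le\min F+\lambda\delta$.

**Lemma 3.1.** *Suppose an algorithm makes at most $Q$ calls and, on each instance of Theorem 2.3, returns a $1/(3M)$-solution with probability at least $1/2$. Then $6^dQ+1\ge(N+1)^d/2$.*

*Proof.* For each lattice point $z\in T$, the function $H_z(t)=\min\{1,\|t-z\|_\infty\}$ is a landscape. It equals $1$ on every cell that does not have $z$ as a vertex.

Fix the random choices and run the algorithm on $H\equiv1$. By Theorem 2.3(c), the run on $H_z$ is identical for all but $6^dQ$ points $z$. The common output is correct for at most one $z$, since correctness requires $\|t-z\|_\infty\le1/3$. Averaging over the random choices proves the bound. □

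Taking $d=1$, $b=2$ and $k=m$ shows that exhaustive enumeration is optimal up to a constant factor.

**Theorem 3.2.** *Any algorithm that solves every normalized planar instance of (2) with probability at least $1/2$ makes at least $(2^m-1)/12$ calls in the worst case.*

These instances require very high accuracy. The next theorem determines how the cost grows with the accuracy. Its upper bound adapts Dudley's approximation of a convex body [5] to many bodies at once.

**Theorem 3.3.** *Fix $n\ge2$, and consider normalized instances and $\delta\in(0,1]$.*

*(a) A $\delta$-solution can be found deterministically with $O_n(m^{4n}\delta^{-(n-1)/2})$ calls.*

*(b) Suppose that, for some constants $c,p,\alpha\geq0$ and all $m$ and $\delta$, an algorithm with at most $cm^p\delta^{-\alpha}$ calls finds a $\delta$-solution with probability at least $1/2$. Then $\alpha\ge(n-1)/2$.*

*Proof.* Let $d=n-1$.

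(a) We construct a family $\mathcal S$ of subsets of $[m]$, depending only on the sets $C_i$, such that each $x\in\mathcal X$ has some $S\in\mathcal S$ with

$$x\in C_i\ \Longrightarrow\ i\in S\ \Longrightarrow\ \operatorname{dist}(x,C_i)\le\delta/m.\tag{7}$$

Since $f_i/\varepsilon$ is 1-Lipschitz, (7) gives $F_S(x)\le F(x)+\lambda\delta$. By (3), the best of the minimizers of the $F_S$, $S\in\mathcal S$, is then a $\delta$-solution. Indices with $C_i=\emptyset$ are omitted throughout.

*Choice of a direction.* For a unit vector $\nu$, the band $\{e:|\langle\nu,e\rangle|<2\theta\}$ occupies a fraction $O_n(\theta)$ of the unit sphere. Take $\theta=c_n/m$, with $c_n>0$ so small that $m$ bands cannot cover the sphere. Let $E$ be a $\theta$-net of the sphere of size $O_n(m^d)$. For any $m$ unit vectors $\nu_i$, some $e\in E$ then satisfies $|\langle\nu_i,e\rangle|\ge\theta$ for all $i$.

*Lipschitz boundaries.* Fix $e\in E$ and write $x=t+ye$ with $t\in e^\perp$. Let $\sigma_i$ be the support function of $C_i$, and define

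$$g_i^\pm(t)=\max\{\langle w,t\rangle-\sigma_i(w\pm e):\ w\in e^\perp,\ \|w\|\le1/\theta\}.$$

These functions are convex and $(1/\theta)$-Lipschitz on $e^\perp$. If $x\in C_i$, then $g_i^\pm(t)\pm y\le0$ for both signs.

If $x\notin C_i$, let $\nu_i$ be the unit vector from the projection of $x$ onto $C_i$ towards $x$. Then $\langle\nu_i,x\rangle-\sigma_i(\nu_i)=\operatorname{dist}(x,C_i)$. When $|\langle\nu_i,e\rangle|\ge\theta$, the vector $\nu_i/|\langle\nu_i,e\rangle|$ equals $w\pm e$ for an admissible $w$. Therefore

$$g_i^\pm(t)\pm y\ge\operatorname{dist}(x,C_i)\quad\text{for one of the signs}.\tag{8}$$

For each $x$, one $e\in E$ gives (8) for all $i$ with $x\notin C_i$.

*Simultaneous linearization.* On the ball $\|t\|\le\sqrt n$ in $e^\perp$, select subgradients $w_i^\pm(t)$ of the $g_i^\pm$, and let $W(t)$ be their sum. Then $\|W\|\le\Lambda:=2m/\theta$. Put

$$\mu(t)=t+W(t)/\Lambda,\qquad\rho=2\sqrt{\delta/(m\Lambda)}.$$

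The image of $\mu$ lies in a $d$-dimensional ball of radius $\sqrt n+1$. So there is a set $Z_e$ of $O_n(m^{3d/2}\delta^{-d/2})$ points such that each $t$ has some $z\in Z_e$ with $\|\mu(t)-\mu(z)\|\le\rho$.

Let $l_i^\pm$ be the affine minorant of $g_i^\pm$ given by the subgradient selected at $z$. Convexity gives

$$0\le g_i^\pm(t)-l_i^\pm(t)\le\langle w_i^\pm(t)-w_i^\pm(z),\,t-z\rangle.$$

Summing over all indices and signs, and using $\langle a,a'\rangle\le\|a+a'\|^2/4$, we obtain

$$\sum_{i,\pm}\big(g_i^\pm(t)-l_i^\pm(t)\big)\le\langle W(t)-W(z),t-z\rangle\le\frac{\Lambda\rho^2}4=\frac\delta m.\tag{9}$$

*The family.* Given $x$, choose $e$ and $z$ as above, and set

$$S=\{i:\ l_i^+(t)+y\le0\ \text{ and }\ l_i^-(t)-y\le0\}.$$

The first implication in (7) holds because the $l_i^\pm$ are minorants. The second follows from (8) and (9).

For fixed $(e,z)$, the set $S$ is determined by the signs of $2m$ affine functions on $\mathbb R^n$, so it takes $O_n(m^n)$ values. Thus $|\mathcal S|=O_n(m^{d+3d/2+n}\delta^{-d/2})$, which proves (a).

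(b) Fix $k$ and let $b\to\infty$ in (4). Then $m=\Theta(b)$ and $M=\Theta(b^{2k+1})$. Lemma 3.1 with $\delta=1/(3M)$ gives

$$b^{dk}=O\big(b^{\,p+(2k+1)\alpha}\big).$$

Hence $\alpha\ge(dk-p)/(2k+1)$ for every $k$. Letting $k\to\infty$ gives $\alpha\ge d/2$. □

### 3.2 Directional stationary solutions

In the plane, the easy one-dimensional problem lets us trap a local minimizer. The trapping idea comes from local search on graphs [12] and from gradient flow trapping [4, 9].

**Theorem 3.4.** *Let $\mathcal X\subseteq[0,1]^2$ and $\delta\in(0,1)$. A point within distance $\delta$ of a d-stationary solution of (2) can be found with at most $1+6(2m+1)\lceil\log_2(5/\delta)\rceil$ calls.*

*Proof.* We maintain a closed rectangle $R$ and a point $z\in\mathcal X\cap\operatorname{int}R$ such that $F(z)\le F$ on $\mathcal X\cap\partial R$. The minimum of $F$ on $\mathcal X\cap R$ is then attained in $\operatorname{int}R$. So $R$ contains a local minimizer of $F$ on $\mathcal X$.

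Start with $R=[-1,2]^2$ and any $z\in\mathcal X$, evaluated by one call. Cut $R$ into four equal strips by three parallel segments. Minimize $F$ on the intersection of each segment with $\mathcal X$, using Proposition 2.2(c).

If the best point found is strictly better than $z$, it replaces $z$. By the invariant, that point is not on $\partial R$. In either case, two adjacent strips contain $z$ in the interior of their union, and we take this union as the new $R$. The invariant is preserved.

Alternate the direction of the cuts. After $2\lceil\log_2(5/\delta)\rceil$ steps, the diameter of $R$ is at most $3\sqrt2\,\delta/5<\delta$. Return $z$ and apply Lemma 2.1. □

In $\mathbb R^3$ the cuts would be planes, on which minimization is hard by Theorem 3.2. No other method avoids exponential cost.

**Theorem 3.5.** *Let $m$ be even. Any deterministic algorithm that, on every normalized instance in $\mathbb R^3$, returns a point within distance $2^{-m/2}/3$ of a d-stationary solution of (2) makes at least $(2^{m/2}-1)/18$ calls in the worst case.*

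*Proof.* Take $d=b=2$ and $k=m/2$ in Theorem 2.3, so that $N=2^{m/2}$.

*Interpolation.* Let $h:\{0,\dots,N\}^2\to[0,1]$ be injective. On each cell, let $H$ be the convex envelope of the four corner values. It is affine on the two triangles cut off by one of the diagonals. The pieces agree on cell edges, and their partial derivatives are differences of values of $h$. So $H$ is a landscape.

A local minimizer of $H$ minimizes $H$ on every cell containing it. By injectivity, it is therefore a lattice point at which $h$ is smaller than at all grid neighbors.

*Encoding a search problem.* Let $\Gamma$ map $\{0,\dots,N\}$ to itself, with $\Gamma(j)\ge j$ and $\Gamma(0)>0$. Call $j$ *active* if $\Gamma(j)>j$. The problem ITER asks for an active $j$ such that $\Gamma(j)$ is inactive. Following the corridor idea in [9], define

$$\mathcal R=\{(i,j):j\le i,\ i\text{ active}\}\ \cup\ \{(i,j):j\le i\le\Gamma(j),\ j\text{ and }\Gamma(j)\text{ active}\},$$

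$$h(i,j)=\frac12\mp\frac{(N+1)i+j+1}{2(N+1)^2},$$

with the minus sign on $\mathcal R$ and the plus sign elsewhere. This $h$ is injective.

The origin lies in $\mathcal R$. Every point outside $\mathcal R$ therefore has a left or lower neighbor, and $h$ is smaller there. Within $\mathcal R$, moving right or up decreases $h$. Such a move is available in the following cases.

- If $i$ is active and $j<i$, we can move up.
- If $(i,j)$ is in the second set and $i<\Gamma(j)$, we can move right.
- If $(i,j)$ is in the second set and $i=\Gamma(j)$, the first case applies.

The only remaining points of $\mathcal R$ are the points $(j,j)$ where $j$ solves ITER. By Lemma 2.1 and Theorem 2.3(b), rounding $Nx_1$ for the algorithm's output $x$ solves ITER.

*Counting.* The value $h(i,j)$ depends only on $\Gamma(i)$, $\Gamma(j)$ and $\Gamma(\Gamma(j))$. By Theorem 2.3(c), each call can be answered with at most $18$ queries to $\Gamma$. It remains to show that ITER needs $N-1$ queries.

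An adversary answers a new query $j$ by $\Gamma(j)=j$, unless $j$ is the smallest unqueried node. In that case it answers with the next smallest unqueried node. The active nodes revealed so far then form a path from $0$ to the smallest unqueried node.

After at most $N-2$ queries, let $j_0<j_1<j_2$ be the three smallest unqueried nodes. Set $\Gamma(j_0)=j_1$, and set $\Gamma(j_1)$ to either $j_1$ or $j_2$. Make all other unqueried nodes inactive. The unique solution is $j_0$ in the first completion and $j_1$ in the second, so the algorithm errs on one of them. □

**Remark 3.1.** Randomization does not remove the exponential cost. Bounded-error algorithms need $\Omega(N^{2/3})$ queries to find a local minimum of an integer-valued function on the $N\times N$ grid [19]. Break ties lexicographically and map the values increasingly into $[0,1]$. The interpolation above then gives a lower bound of $\Omega(2^{m/3})$ calls.

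### 3.3 Polyhedral data

The separation does not depend on hiding $f_0$. Call an instance *succinct* if $\mathcal X=[0,1]^n$, the parameters $\lambda,\varepsilon,\tau$ are rational, and each of $f_0,\dots,f_m$ is given as follows. It is promised to be a maximum of rational affine functions, whose encoding lengths are bounded by a number written in unary. A polynomial-time program returns an affine function attaining this maximum at any given rational point.

**Theorem 3.6.** *For succinct instances:*

*(a) Problem (1) is solvable in polynomial time for every fixed $n$.*

*(b) Problem (2) is solvable in polynomial time for $n=1$ and is NP-hard for $n=2$.*

*(c) Given $\delta$ in binary, finding a point within distance $\delta$ of a d-stationary solution of (2) takes polynomial time for $n\le2$ and is PLS-hard for $n=3$.*

*Proof.* Linear optimization over a rational polyhedron takes polynomial time, given a bound on the encoding length of its inequalities and a polynomial-time separation routine [7, Theorem 6.4.9]. After adding epigraph variables, the calls in Proposition 2.2 and Theorem 3.4 are problems of this kind. So are the computations of interval endpoints. The lexicographic rule needs $n$ further linear programs. This proves the positive statements.

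For hardness, use Theorem 2.3 with $b=2$ and $d\le2$. Then $\log M$ is polynomial in $m$, and $\psi$ is a sum of $k$ arithmetic series. Suppose $H$ interpolates lattice values that are computable in polynomial time, linearly for $d=1$ and as in Theorem 3.5 for $d=2$. We can then compute the affine pieces of $\Psi$, of $\Psi+a_\ell\Delta_\ell(t_j)$ and of $U+H$ at any point in polynomial time. By convexity these pieces are global minorants, so the instance is succinct.

For (b), take a Boolean formula in $m$ variables and $d=1$. Give the integer $z$ the value $0$ if $z<2^m$ and its binary digits satisfy the formula, and the value $1$ otherwise. The optimal value of (2) is $\lambda m$ if the formula is satisfiable, and $\lambda m+\lambda/M$ if it is not.

For (c), ITER is PLS-complete when $\Gamma$ is given by a circuit [14] (see also [9]). The condition $\Gamma(j)\ge j$ is obtained by replacing $\Gamma(j)$ with $\max\{\Gamma(j),j\}$. The reduction in Theorem 3.5, with $\delta=1/(3N)$, runs in polynomial time. □

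## 4 Conclusions

For general convex soft constraints in fixed dimension, capping the violations can make cardinality minimization exponentially harder. The discrete problem is controlled by $n$ constraints at a time. In the approximation, all marginal constraints act on the solution together, and with one extra variable they can encode any landscape. Global minimization becomes hard in dimension two, and locating a d-stationary solution becomes hard in dimension three. For normalized data, the optimal accuracy exponent is $(n-1)/2$. The exact exponential rate for locating d-stationary solutions in $\mathbb R^3$ remains open: our deterministic bounds are $\Omega(2^{m/2})$ and $2^m$.
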